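# A short proof of asymptotic normality in quantile regression of the partial linear single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** Lv, Zhang, Zhao and Liu fit the partial linear single-index quantile model by minimizing an average of local check losses. Their main theorem asserts that the parameter estimator is root-$n$ asymptotically normal. We give a short proof that needs no Bahadur representation of the local fits, because the optimality equation for the local intercepts centers the parametric score exactly. We keep their setting: bounded covariates, an index density bounded away from zero, a link with two derivatives, and a bandwidth $h\asymp n^{-\delta}$ with $1/6<\delta<1/4$. The printed theorem needs repair, since its matrices are singular, its covariance formula requires a restriction on the errors, and its conditions do not identify the parameter. In the repaired theorem the index is updated on the unit sphere. The iteration may start from any estimator with error $o_p(h)$, or from any consistent estimator if the slope of the profile link is continuous in the parameter. Under a design condition, minimizing their multivariate-kernel criterion gives a consistent start.

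**Keywords** Single index · Partial linear · Quantile regression · Asymptotic normality · Orthogonal score

## 1 Introduction

The partial linear single-index model (PLSIM) for the $\tau$th conditional quantile of a response $Y$ is

$$Y=g(X^T\theta_\tau)+Z^T\beta_\tau+\varepsilon,\qquad \Pr(\varepsilon\le 0\mid X,Z)=\tau. \tag{1}$$

Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$, and the link $g$ is unknown. The parameter $\gamma_\tau=(\theta_\tau,\beta_\tau)$ belongs to $\Gamma=\{(\theta,\beta):|\theta|=1,\ \theta_1>0\}$. All vectors are columns, including those written as lists.

In mean regression the model was studied by Carroll et al. (1997) and by Xia and Härdle (2006), who analysed an alternating algorithm as a perturbed contraction. Wu et al. (2010) and Kong and Xia (2012) developed similar algorithms for single-index quantile regression. Lv et al. (2014) extended them to (1), under the name minimizing average check loss estimation (MACLE). Later work treats different estimators: Ma and He (2016) and Zhang et al. (2017) use splines, and Luo et al. (to appear) construct locally efficient estimators.

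The closest earlier proofs are those of Lv et al. and of Kong and Xia. Both expand the local intercepts and slopes, insert the expansions into the parametric criterion, and evaluate the resulting multiple sums. The preprint version of Kong and Xia rests on the uniform Bahadur representation of Kong et al. (2010). It assumes three derivatives of the link and a start that converges at a prescribed rate.

We prove Theorem 1 of Lv et al. by a shorter route, with three simplifications. (1) The local fits are never expanded. Their intercept equations let us center the regressors at no cost, after which a rough bound on the fits suffices. (2) All uniform control of sampling error comes from one classical inequality for sets built from half-spaces. (3) The limiting Hessian of the parametric step is never computed, since a matrix inequality already gives the contraction.

The ingredients have precedents. Centering on the nonparametric covariate goes back to Robinson (1988) and is an instance of Neyman orthogonality (see Chernozhukov et al. 2018). Its density-weighted form appears in Kong and Xia (2012). The contraction viewpoint is that of Xia and Härdle (2006), and localization by convexity follows Hjort and Pollard (1993). Handling a kernel through its bounded variation is familiar from Nolan and Pollard (1987).

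The theorem of Lv et al. cannot hold literally as printed. Section 2 defines the estimator, states the repaired theorem, and explains the repairs and the remaining restrictions. Appendix A contains the conditions and the proof. Appendix B treats the initial estimator.

## 2 Estimation methodology

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Z,Y)$. Put $X_{ij}=X_i-X_j$, $\psi(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi(t)$. For weights with $\sum_i\omega_{ij}=1$, the MACLE criterion is

$$L(a,b,\gamma)=\frac1n\sum_{j=1}^n\sum_{i=1}^n\omega_{ij}\,\rho_\tau\big(Y_i-a_j-b_jX_{ij}^T\theta-Z_i^T\beta\big). \tag{2}$$

**Step 1.** Take $\omega_{ij}\propto H(X_{ij}/h_0)$, with a $p$-variate kernel $H$. Minimize (2) over $a$, $b$ and $\gamma\in\Gamma$, and call the resulting parameter $\gamma^{(0)}$.

**Lemma 1** *Under conditions C.1–C.4, C.6 and C.9 of Appendix A,*

$$|\gamma^{(0)}-\gamma_\tau|=O_p\Big(h_0+\sqrt{\log n/(nh_0^{p+2})}\Big)=o_p(1).$$

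*The same holds for any point at which (2) is no larger than at the true intercepts, slopes and parameter.*

The proof is in Appendix B. The estimator is then refined with a univariate kernel $K$.

**Step 2.** Given $\gamma^{(k)}$, take $\omega_{ij}\propto K(X_{ij}^T\theta^{(k)}/h)$ and minimize $L(a,b,\gamma^{(k)})$ over $(a,b)$.

**Step 3.** With these weights and this $(a,b)$ fixed, let $\gamma^{(k+1)}$ minimize $L(a,b,\cdot)$ over $\Gamma$. Return to Step 2.

Write $W=(X,Z)$ and $U=X^T\theta_\tau$, and let $f_0$ be the conditional density of $\varepsilon$ at zero given $W$. Define

$$\mu(U)=\frac{E(f_0W\mid U)}{E(f_0\mid U)},\qquad (\tilde X,\tilde Z)=W-\mu(U),\qquad \tilde V=\big(g'(U)\tilde X,\ \tilde Z\big),$$

$$\mathcal D_0=E(\tilde V\tilde V^T),\qquad \mathcal D_1=E(f_0\tilde V\tilde V^T),\qquad S_n=\frac1n\sum_{i=1}^n\psi(\varepsilon_i)\tilde V_i .$$

Let $\mathcal D_1^+$ be the Moore–Penrose inverse of $\mathcal D_1$.

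**Theorem 1** *Assume conditions C.1–C.7 of Appendix A. Start Steps 2 and 3 from any estimator $\gamma^{(0)}\in\Gamma$ such that either*

*(i) $\gamma^{(0)}$ is consistent and C.8 holds, or*

*(ii) $|\gamma^{(0)}-\gamma_\tau|=o_p(h)$.*

*Then there is a constant $C_0$ such that, whichever minimizers are chosen,*

$$\sup_{k\ge C_0\log n}\big|\gamma^{(k)}-\gamma_\tau-\mathcal D_1^+S_n\big|=o_p(n^{-1/2}). \tag{3}$$

*Hence, if $(\hat\theta,\hat\beta)$ is the limit of the iteration, any of its limit points, or any iterate with $k\ge C_0\log n$, then*

$$\sqrt n\begin{pmatrix}\hat\theta-\theta_\tau\\ \hat\beta-\beta_\tau\end{pmatrix}\xrightarrow{L}N\big(0,\ \tau(1-\tau)\,\mathcal D_1^+\mathcal D_0\mathcal D_1^+\big). \tag{4}$$

*In particular, (4) holds for the full procedure of Steps 1–3 under C.1–C.9.*

When the error law depends on the covariates only through $U$, we have $\mu(U)=E(W\mid U)$. Then (4) is formula (11) of Lv et al., with their $f_Y(q_\tau\mid X^T\theta_\tau)$ read as the error density at zero, which is how their proof uses it.

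*Remark 1* Since $\theta_\tau^T\tilde X=0$, both $\mathcal D_0$ and $\mathcal D_1$ annihilate $(\theta_\tau,0)$. The inverse in the printed theorem, and the corresponding positive definiteness in its condition A.6, must therefore be understood on $\mathcal T=(\theta_\tau,0)^\perp$.

*Remark 2* The printed covariance can fail under other forms of heteroscedasticity. Let $Z$ be uniform on $\{-1,0,1\}$ and independent of $X$. Take normal errors with $f_0=c_0$ when $Z=0$ and $f_0=c_1\ne c_0$ otherwise. The matrices are block diagonal, and the $\beta$ entry of $\mathcal D_1$ is $2c_1/3$. The density given $U$ alone would yield $2(c_0+2c_1)/9$.

*Remark 3* Some hypothesis on the start or the design is unavoidable. Let $X_2$ be Bernoulli$(1/2)$. Let $X_1$ be uniform on $[-3,3]$ given $X_2=0$, and have a smooth density supported in $[-1,1]$ given $X_2=1$. Take a bounded nondegenerate scalar $Z$ and a normal $\varepsilon$, with $X,Z,\varepsilon$ independent. Since $\sin(2\pi X_1)=\sin\{2\pi(X_1+X_2)\}$, one distribution has two representations (1), with indices $(1,0)$ and $(1,1)/\sqrt2$. Both satisfy C.1–C.7, and no estimator is consistent for both.

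*Remark 4* Step 1 is the minimization (6) of Lv et al. with multivariate weights. We do not claim that their alternating scheme for computing it reaches the minimum.

Step 3 imposes $|\theta|=1$, as their definition (6) and their proof of Theorem 1 do. Their display (10) instead minimizes freely and then rescales. At a fixed point $\gamma$ of that variant the free minimizer is $(t\theta,\beta)$ for some $t$, and

$$L(a,b,(t\theta,\beta))=L(a,tb,\gamma)\ge L(a,b,\gamma).$$

So $\gamma$ is also a fixed point of Steps 2 and 3, and Theorem 1 applies to it if it satisfies (i) or (ii). We make no claim about the trajectory of that variant.

## Appendix A

Conditions C.1–C.7 are numbered in parallel with A.1–A.7 of Lv et al. Constants and moduli of continuity are uniform over unit vectors $\theta$ near $\theta_\tau$. The letters $c$ and $C$ denote positive constants whose values may change.

- **C.1** $K$ is a symmetric Lipschitz density with compact support, taken without loss of generality to lie in $[-1,1]$.
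- **C.2** $W$ is bounded. The support of $X^T\theta$ is an interval $I_\theta$, on which its density $p_\theta$ is uniformly continuous and lies in $[c,C]$.
- **C.3** Given $W$, the error has a density $f(t\mid W)$ near zero. As $t\to0$, it tends to $f_0\in[c,C]$ uniformly in $W$. Moreover, either
  - (a) $f(t\mid W)$ depends on $W$ only through $U$, and $f_0$ is continuous in $U$; or
  - (b) $|f(t\mid W)-f_0|\le C|t|^{1/2}$.
- **C.4** $g$ has a bounded second derivative.
- **C.5** The function $\mu_\theta(u)=E(\nu W\mid X^T\theta=u)/E(\nu\mid X^T\theta=u)$ is Lipschitz in $u$, where $\nu=1$ in case (a) and $\nu=f_0$ in case (b).
- **C.6** $\mathcal D_0$, and hence $\mathcal D_1$, is positive definite on $\mathcal T$.
- **C.7** $h\asymp n^{-\delta}$ with $1/6<\delta<1/4$.

The last two conditions concern only the start. The *profile link* $g_\gamma(u)$ is the $\tau$th quantile of $Y-Z^T\beta$ given $X^T\theta=u$.

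- **C.8** The Lipschitz constant of $g_\gamma-g$ on $I_\theta$ tends to zero as $\gamma\to\gamma_\tau$.
- **C.9** $H$ is a product of kernels as in C.1, $h_0\to0$, and $nh_0^{p+2}/\log n\to\infty$. The matrix $\Sigma(x)=\operatorname{Var}(Z\mid X=x)$ is continuous, and $E\Sigma(X)$ is positive definite. For every $x$ in the support of $X$, with $B_x=\{|X-x|_\infty\le h_0\}$ and $v_x=(1,(X-x)/h_0)$,
$$\Pr(B_x)\ge ch_0^p,\qquad E\big[H\{(X-x)/h_0\}v_xv_x^T\big]\ge c\Pr(B_x)\,I .$$

*Remark 5* Case (a) is the setting in which the calculations of Lv et al. take place, and there C.5 is part of their A.5. Case (b) is an extension.

Condition C.8 is not in their list. It is a weak population form of the slope expansion in their Lemma 4, and we do not know whether it can be dropped from (i). By implicit differentiation, it holds whenever $\Pr(Y-Z^T\beta\le y\mid X^T\theta=u)$ has partial derivatives in $y$ and $u$ that are jointly continuous in $(y,u,\gamma)$. The display in C.9 makes explicit the local nondegeneracy of $X$ that their Appendix B uses.

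**Notation.** Choose $d_n\to0$ such that $|\gamma^{(0)}-\gamma_\tau|+n^{-1/2}=o_p(d_n)$, with $d_n=o(h)$ under (ii). We study one cycle of Steps 2 and 3 from an arbitrary $\gamma\in\Gamma$ with $|\gamma-\gamma_\tau|\le d_n$. All order symbols are uniform in this $\gamma$ and in $j$. Put

$$\Delta=\gamma-\gamma_\tau,\quad d=|\Delta|,\quad s=\sqrt{\frac{\log n}{nh}},\quad \sigma=h^2+s,\quad \bar d=d+\sigma,\quad R=d+n^{-1/2}.$$

Call a term *negligible* if it is $o_p(R)$. Condition C.7 gives $\sigma^2/h=o(n^{-1/2})$ and $\sigma=o(h)$. Since also $s^2\le\sigma^{3/2}\le\sigma^2/h$,

$$s^2,\qquad \bar d^{\,3/2},\qquad \sigma\bar d/h\qquad\text{and}\qquad s\sqrt{d/h}\qquad\text{are negligible.} \tag{5}$$

Let $P$ and $\mathbb P_n$ denote the population and sample means. Under $P$, data-dependent coefficients such as $a_j$, $b_j$ and $X_j$ are held fixed. Put $T=X^T\theta$, so that $T=U+O(d)$, and let $B_j=\{|T-T_j|\le h\}$. With $K_h=h^{-1}K(\cdot/h)$ and $\hat p(u)=\mathbb P_nK_h(T-u)$, define

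$$\mathbb P_j\phi=\frac{\mathbb P_n[K_h(T-T_j)\phi]}{\hat p(T_j)},\qquad P_j\phi=\frac{P[K_h(T-T_j)\phi]}{\hat p(T_j)},\qquad w(t)=\frac1n\sum_j\frac{K_h(t-T_j)}{\hat p(T_j)} .$$

Then $\mathbb P_j\phi=\sum_i\omega_{ij}\phi_i$, $\sum_j\omega_{ij}=w(T_i)$ and $n^{-1}\sum_jP_j\phi=P[w(T)\phi]$. Write $F(t)=\Pr(\varepsilon\le t\mid W)$. In a subgradient, each occurrence of $\psi(0)$ may take any value in $[\tau-1,\tau]$.

**The sampling inequality.** We use the relative deviation inequality of Vapnik and Chervonenkis in the following form (see Boucheron et al. 2005, Theorem 5.1). Let $l_n=\log n/n$. For a class of sets of finite VC dimension there is a constant $C$ such that, with probability tending to one, every $A$ in the class satisfies $|\mathbb P_nA-PA|\le C(\sqrt{l_nPA}+l_n)$.

We apply it to Boolean combinations $A$ of a bounded number of half-spaces in the variables $(W,Y,\varepsilon)$, and work on the resulting event from now on. On that event,

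$$|(\mathbb P_n-P)(\zeta I_A)|\le C\big(\sqrt{l_nPA}+l_n\big) \tag{6}$$

whenever $\zeta$ is a product of boundedly many factors $k(\ell)$, with $\ell$ affine, $k$ absolutely continuous, and $\sup|k|+\int|k'|\le C$. To see this, write $k(\ell)=k(-\infty)+\int I(\ell>t)k'(t)\,dt$ and integrate the inequality over the resulting subsets of $A$. The kernel $K\{(T-u)/h\}$ is such a factor. So, after truncation, is any affine function bounded by $C$ on $A$.

**Lemma 2** *(i) We have $c\le\hat p(T_j)\le C$ and $w\le C$. Both $P\{w(T)-1\}^2$ and $\mathbb P_n\{w(T)-1\}^2$ are $o(1)$.*

*(ii) Let $\zeta$ and $\ell$ be affine in $W$, and put $r=\ell-g(U)-Z^T\beta_\tau$. Suppose $|\zeta|\le C$ and $|r|\le t$ on $B_j$, where $s\le t\le c$. Then $\mathbb P_j[\zeta\psi(\varepsilon)]=O(s)$ and*

$$\mathbb P_j[\zeta\psi(Y-\ell)]=\mathbb P_j[\zeta\psi(\varepsilon)]-P_j[\zeta\{F(r)-\tau\}]+O(s\sqrt t). \tag{7}$$

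*Proof* (i) By (6), $\hat p(u)=PK_h(T-u)+O(s)$. Thus $\hat p\le C$ everywhere. Also $\hat p\ge c$ on $I_\theta$, because one half of each window lies in $I_\theta$. Hence $w\le C\hat p\le C$.

If $t\in I_\theta$ is farther than $2h$ from the endpoints, then $\hat p(u)=p_\theta(t)+o(1)$ for $|u-t|\le h$, so $w(t)=1+o(1)$. The remaining values of $t$ carry mass $O(h)$ under both $P$ and $\mathbb P_n$.

(ii) The first claim follows from (6), since $PB_j=O(h)$ and $E\{\psi(\varepsilon)\mid W\}=0$. Apart from ties,

$$\psi(Y-\ell)-\psi(\varepsilon)=I(\varepsilon<0)-I(Y<\ell),$$

which has conditional mean $\tau-F(r)$. On $B_j$ it is a difference of indicators of two subsets of $B_j\cap\{|\varepsilon|\le t\}$, a set of probability $O(ht)$. So (6) gives (7). The tie set $B_j\cap\{Y=\ell\}$ is $P$-null, so by (6) it contributes $O(s^2)$. □

**Lemma 3** *Let $(a_j,b_j)$ come from Step 2. Put*

$$\phi_j(t)=a_j+b_j(t-T_j)-g(t),\qquad \eta=\max_j|b_j-g'(U_j)|+h+d .$$

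*Then $|\phi_j(t)|+h|\phi_j'(t)|\le C\bar d$ for $|t-T_j|\le h$. Moreover $\eta=o(1)$, and $\eta\bar d$ is negligible.*

*Proof* Since $Y-Z^T\beta=g(T)+\varepsilon+O(d)$, we have $|g_\gamma-g|\le Cd$. Let $\kappa$ be the largest oscillation of $g_\gamma-g$ over subintervals of $I_\theta$ of length $h$. Then $\kappa\le Cd$. Also $\kappa=o(h)$, by C.8 under (i) and because $d_n=o(h)$ under (ii).

Put $v=(1,(T-T_j)/h)$ and parametrize the local fits as

$$\ell_\alpha=g_\gamma(T_j)+g'(T_j)(T-T_j)+\alpha^Tv+Z^T\beta .$$

On $B_j$ we have $\ell_\alpha-Z^T\beta-g_\gamma(T)=\alpha^Tv+O(\kappa+h^2)$. For small $\alpha$, condition C.3 shows that $-E\{\psi(Y-\ell_\alpha)\mid T\}$ is this quantity times a factor in $[c,C]$. Also $P_j[vv^T]\ge cI$, again because half of the window lies in $I_\theta$. Lemma 2(ii) therefore gives

$$-\alpha^T\mathbb P_j[v\,\psi(Y-\ell_\alpha)]\ge c|\alpha|^2-C(\kappa+\sigma)|\alpha| .$$

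The left side is the derivative of the convex local criterion at $\alpha$ in the direction $\alpha$. It is positive on a sphere of radius $O(\kappa+\sigma)$, so every minimizer lies inside that sphere.

This yields the bound on $\phi_j$, together with $\eta=o(1)$ and $\eta\le C\bar d/h$. Finally, $\eta\bar d\le\eta d+C\sigma\bar d/h$ is negligible by (5). □

Put $\ell_j=a_j+b_j(T-T_j)+Z^T\beta$ and $M_j=(b_j(X-X_j),Z)$. The criterion $e\mapsto L(a,b,\gamma+e)$ of Step 3 is convex on $\mathbb R^{p+q}$. Its subgradients are the vectors $-\Psi(e)$, where

$$\Psi(e)=\frac1n\sum_j\mathbb P_j\big[M_j\,\psi(Y-\ell_j-M_j^Te)\big].$$

**Lemma 4** *The matrix $G=n^{-1}\sum_jP_j[f_0M_jM_j^T]$ satisfies $\mathcal D_1-o(1)I\le G\le CI$. Uniformly in $|e|\le\sqrt{d_n}$,*

$$\Psi(e)=S_n-\mathcal D_1\Delta-Ge+o_p(R+|e|). \tag{8}$$

*Proof* **Orthogonality.** By construction $E(f_0\tilde V\mid U)=0$. We first check that

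$$E\big|E(f_0\tilde V\mid T)\big|=o(1). \tag{9}$$

Extend $\mu_\theta$ and $\mu=\mu_{\theta_\tau}$ to bounded Lipschitz functions on $\mathbb R$, and put $m=\mu_\theta-\mu$. Then

$$E[\nu|m(T)|^2]=E[\nu\{W-\mu(T)\}^Tm(T)]=E[\nu\{W-\mu(U)\}^Tm(U)]+O(d)=O(d).$$

Now $f_0\tilde V=\nu A(U)\{W-\mu(U)\}$ for a bounded, uniformly continuous matrix function $A$. Hence $E(f_0\tilde V\mid T)=E(\nu\mid T)A(T)m(T)+o(1)$, which gives (9).

**Centering.** Let $\Lambda(b)=\operatorname{diag}(bI_p,I_q)$ and $N_j=\Lambda(b_j)\{W-\mu(U_j)\}$. Then $c_j=M_j-N_j$ is a bounded constant vector, and $N_j=\tilde V+O(\eta)$ on $B_j$.

Substitute $M_j=\tilde V+c_j+o(1)$ into $G$. The $\tilde V\tilde V^T$ term is $\mathcal D_1+o(1)$ by Lemma 2(i). The cross terms are $o(1)$ by (9), and the $c_jc_j^T$ term is nonnegative definite. This proves the bounds on $G$.

Because $a_j$ is optimal, $\mathbb P_j\psi(Y-\ell_j)=0$ for suitable values at the ties. With these values, *$M_j$ can be replaced by $N_j$ in $\Psi(0)$ without error*. This is the key step. Put $r_j=\ell_j-g(U)-Z^T\beta_\tau$, which is $O(\bar d)$ on $B_j$, and $N_j^0=\Lambda(g'(U_j))\{W-\mu(U_j)\}$. Lemma 2(ii) gives

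$$\Psi(0)=\frac1n\sum_j\mathbb P_j[N_j^0\psi(\varepsilon)]-\frac1n\sum_jP_j[\tilde V\{F(r_j)-\tau\}]+O\big(\eta\bar d+\bar d^{\,3/2}\big). \tag{10}$$

The remainder is negligible. We show that, up to negligible terms, the two sums are $S_n$ and $\mathcal D_1\Delta$.

**The first sum.** We replace the weights at $\theta$ by those at $\theta_\tau$, using

$$K_h(T-T_j)-K_h(U-U_j)=\frac1h\int K'(t)\{I(T-T_j>th)-I(U-U_j>th)\}\,dt .$$

The indicators differ only where $|U-U_j-th|\le Cd$, a set of probability $O(d)$. The numerator of $\mathbb P_j[N_j^0\psi(\varepsilon)]$ is $O(s)$, and by (6) it changes by $O(s\sqrt{d/h}+s^2)$. The denominator changes by $O(d/h+s^2)$. So the replacement is negligible by (5).

With the weights at $\theta_\tau$, the sum equals $n^{-1}\sum_i\psi(\varepsilon_i)\{w(U_i)\tilde V_i+O(h)\}$. The factors in braces depend only on the covariates. Given the covariates, the difference from $S_n$ has mean zero and, by Lemma 2(i), variance $o_p(1/n)$. It is therefore $o_p(n^{-1/2})$.

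**The second sum.** With $V=(g'(U)X,Z)$ we have $r_j=\phi_j(T)+V^T\Delta+O(d^2)$. By C.3,

$$F(r_j)=F(\phi_j(T))+f_0V^T\Delta+o(d)\qquad\text{on }B_j .$$

The middle term contributes $P[w(T)f_0\tilde VV^T]\Delta=\mathcal D_1\Delta+o(d)$, because $V-\tilde V$ is a function of $U$. It remains to show that

$$J=\frac1n\sum_jP_j[\tilde V\{F(\phi_j(T))-\tau\}]$$

is negligible.

If $d>\sigma$, then $\phi_j(T)=O(d)$ and $F(\phi_j(T))-\tau=f_0\phi_j(T)+o(d)$ on $B_j$. Conditioning on $T$ and using (9) gives $J=o(d)$.

If $d\le\sigma$, put $\chi_j(t)=K_h(t-T_j)\{F(\phi_j(t))-\tau\}$. This function vanishes for $|t-T_j|>h$, and by Lemma 3 it has Lipschitz constant $O(\sigma/h^2)$. Hence

$$P[\tilde V\chi_j(T)]=P[\tilde V\chi_j(U)]+O(\sigma d/h).$$

Conditioning on $U$ shows that the first term on the right is zero in case (a) and $O(\sigma^{3/2})$ in case (b). So $J$ is negligible by (5).

**General $e$.** Apply (7) to $\ell_j+M_j^Te$ and to $\ell_j$, and subtract. For any values at the ties,

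$$\Psi(e)-\Psi(0)=-\frac1n\sum_jP_j\big[M_j\{F(r_j+M_j^Te)-F(r_j)\}\big]+O\Big(s\sqrt{\bar d+|e|}\Big).$$

The first term is $-Ge+o(|e|)$ by C.3, and the second is $o(R+|e|)$ by (5). □

*Proof of Theorem 1* Let $\Pi$ be the orthogonal projection onto $\mathcal T$. For $\gamma'\in\Gamma$, the chord $\theta'-\theta$ is orthogonal to $\theta'+\theta$. Also $\theta_\tau^T(\theta'+\theta)\ge c$, because $\theta_1'>0$ keeps $\theta'$ away from $-\theta_\tau$. Therefore

$$|\gamma'-\gamma|\le C\,|\Pi(\gamma'-\gamma)|\qquad(\gamma'\in\Gamma). \tag{11}$$

By C.6 and Lemma 4, it follows that $e^TGe\ge c|e|^2$ for every multiple $e$ of such a chord. Integrating (8) along the chord gives

$$L(a,b,\gamma+e)-L(a,b,\gamma)\ge c|e|^2-O_p(R)|e|,\qquad |e|\le\sqrt{d_n}.$$

By convexity, once the left side is positive it stays positive along the ray. So, with probability tending to one, Step 3 has a minimizer, and every minimizer $\gamma^*=\gamma+e$ has $|e|=O_p(R)$.

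At $\gamma^*$, some subgradient $-\Psi(e)$ is normal to $\Gamma$. The tangent space there tends to $\mathcal T$, and $\Psi(e)=O_p(R)$ by (8). Hence $\Pi\Psi(e)=o_p(R)$. Also $e-\Pi e=o_p(R)$, since both ends of the chord tend to $\gamma_\tau$.

Put $x=\Pi\Delta-\mathcal D_1^+S_n$. The corresponding quantity for $\gamma^*$ is $x^*=x+\Pi e$. Regard $\mathcal D_1$ and $G_0=\Pi G\Pi$ as operators on $\mathcal T$. Since $S_n\in\mathcal T$, projecting (8) yields

$$x^*=(I-G_0^{-1}\mathcal D_1)x+o_p(R).$$

By Lemma 4, the symmetric operator $\mathcal D_1^{1/2}G_0^{-1}\mathcal D_1^{1/2}$ has its eigenvalues in $[c,1+o(1)]$. Thus $I-G_0^{-1}\mathcal D_1$ is a uniform contraction in the norm $\|x\|=(x^T\mathcal D_1x)^{1/2}$, which does not depend on $\gamma$. By (11), $R\le C\|x\|+O_p(n^{-1/2})$. So there are a constant $\lambda\in(0,1)$ and variables $\xi_n=o_p(n^{-1/2})$ such that, with probability tending to one,

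$$\|x^*\|\le\lambda\|x\|+\xi_n\qquad\text{for all }\gamma\in\Gamma\text{ with }d\le d_n .$$

As long as the iterates remain in this neighborhood, their values $x_k$ satisfy

$$\|x_k\|\le\lambda^k\|x_0\|+\frac{\xi_n}{1-\lambda}.$$

By (11), this bound gives $|\gamma^{(k)}-\gamma_\tau|\le C(\|x_k\|+|S_n|)=o_p(d_n)$, uniformly in $k$. By induction, the iterates never leave the neighborhood.

For $k\ge\log n/|\log\lambda|$ we obtain $x_k=o_p(n^{-1/2})$, uniformly in $k$. The component of $\gamma^{(k)}-\gamma_\tau$ normal to $\mathcal T$ has length $|\theta^{(k)}-\theta_\tau|^2/2=O_p(1/n)$. This proves (3).

Finally, the summands of $S_n$ are independent, identically distributed and bounded, with mean zero and covariance $\tau(1-\tau)\mathcal D_0$. The central limit theorem gives (4). □

## Appendix B

*Proof of Lemma 1* Define $\mathbb P_j$ and $P_j$ as before, with the kernel $H\{(X-X_j)/h_0\}$. Put $\sigma_0=h_0^2+(l_n/h_0^p)^{1/2}$, which is $o(h_0)$. By (6) and C.9, the normalizing denominators are of exact order $PB_{X_j}$.

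Let $\ell_j^0=g(U_j)+g'(U_j)(U-U_j)+Z^T\beta_\tau$ be the true tangent plane. It is within $O(h_0^2)$ of the conditional quantile on $B_{X_j}$. A trial fit in (2) equals $\ell_j^0+v_j^Te_j$, where

$$v_j=\big(1,\ (X-X_j)/h_0,\ Z\big),\qquad e_j=\big(a_j-g(U_j),\ h_0\{b_j\theta-g'(U_j)\theta_\tau\},\ \beta-\beta_\tau\big).$$

Let $Q_j(e)=\mathbb P_j[\rho_\tau(Y-\ell_j^0-v_j^Te)-\rho_\tau(Y-\ell_j^0)]$ and $\|e\|_j^2=P_j(v_j^Te)^2$. For $|e|\le c$, inequality (6) lets us replace $\mathbb P_j$ by $P_j$ in the gradient of $Q_j$, with error $O(\sigma_0)$. Using C.3 and integrating from $0$ to $e$, we get $Q_j(e)\ge c\|e\|_j^2-C\sigma_0|e|$. Convexity extends this to

$$Q_j(e)\ge\frac{c\|e\|_j^2}{1+|e|}-C\sigma_0|e|\qquad\text{for all }e .$$

At the point in question, $\sum_jQ_j(e_j)\le0$. With $\bar e=n^{-1}\sum_j|e_j|$, the Cauchy–Schwarz inequality gives

$$\Big(\frac1n\sum_j\|e_j\|_j\Big)^2\le C\sigma_0\,\bar e\,(1+\bar e). \tag{12}$$

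Write $z=\beta-\beta_\tau$. Conditioning on $X$ gives $\|e_j\|_j^2\ge z^TP_j[\Sigma(X)]z$. The right side is at most $C|z|^2$, so $|z|\,\|e_j\|_j\ge c\,z^TP_j[\Sigma(X)]z$. Since $P_j\Sigma(X)=\Sigma(X_j)+o(1)$, the law of large numbers gives $n^{-1}\sum_j\|e_j\|_j\ge c|z|$ with probability tending to one.

Condition C.9 also gives $\|e_j\|_j\ge c|e_j|-C|z|$. Together these bounds yield $n^{-1}\sum_j\|e_j\|_j\ge c\bar e$, and (12) then forces $\bar e=O(\sigma_0)$. In particular, $|\beta-\beta_\tau|=O(\sigma_0)$.

If $p=1$, then $\theta=\theta_\tau$. Otherwise $E|g'(U)|>0$ by C.6, and the angle $\varphi$ between $\theta$ and $\theta_\tau$ satisfies

$$|\sin\varphi|\cdot\frac1n\sum_j|g'(U_j)|\le\frac1n\sum_j|b_j\theta-g'(U_j)\theta_\tau|\le\frac{\bar e}{h_0}.$$

By (11) with $\gamma=\gamma_\tau$, we conclude that $|\theta-\theta_\tau|\le C|\sin\varphi|=O_p(\sigma_0/h_0)$. □

## References

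Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.

Carroll, R. J., Fan, J., Gijbels, I., Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, *92*, 477–489.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, *21*, C1–C68.

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint.

Kong, E., Linton, O., Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, *26*, 1529–1564.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768. Preprint version: Quantile estimation of a general single-index model, arXiv:0803.2474.

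Luo, R., Baek, S., Ma, Y. (to appear). Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*. doi:10.5705/ss.202025.0456.

Lv, Y., Zhang, R., Zhao, W., Liu, J. (2014). Quantile regression and variable selection of partial linear single-index model. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-014-0457-x.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

Nolan, D., Pollard, D. (1987). U-processes: rates of convergence. *The Annals of Statistics*, *15*, 780–799.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, *56*, 931–954.

Wu, T. Z., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.

Xia, Y., Härdle, W. (2006). Semi-parametric estimation of partially linear single-index models. *Journal of Multivariate Analysis*, *97*, 1162–1184.

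Zhang, Y., Lian, H., Yu, Y. (2017). Estimation and variable selection for quantile partially linear single-index models. *Journal of Multivariate Analysis*, *162*, 215–234.
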